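# SPARE: Certified Fair Representations from Nearly the Fewest Sensitive Labels, for Every Known Finite Feature Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair representation learning (FRL) with practical certificates uses a finite sample to bound the unfairness of every downstream classifier. Certificates for restricted encoders spend sensitive labels on every cell of the representation, and they do not guarantee accuracy. We characterize the tradeoff between labels, certificate and accuracy for every known, finitely supported feature distribution and every known bounded loss. The attribute is binary and hidden from the encoder, and we take the worst case over attributes with group frequencies in $[1/4,3/4]$.

The tradeoff is governed by a semidefinite complexity measure of the encoder, and one method, SPARE, nearly attains it. Suppose any method reaches unfairness $T$ and loss $L$ from $N$ random labels, and $T\le c\varepsilon^2$. Then SPARE reaches certificate $O(T\log(1/T))$ and loss $L+\varepsilon$ from $(N+T^{-2})\cdot\mathrm{poly}(1/\varepsilon,\log(1/T))$ labels. None of these factors depends on the dimension, the number of cells, or the complexity of the attribute. The number of labels can be exponentially smaller than the number of cells. For unknown feature distributions and multivalued attributes, we give a second method with a worst-case accuracy guarantee and a label cost linear in the number of cells.

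## 1 Introduction

An organization that shares data about people often knows their features but not their sensitive attribute. The attribute then has to be collected through a survey, which is costly and reaches few individuals.

**Fair representation learning.** In FRL (Zemel et al., 2013), a data producer encodes the features so that no data consumer can discriminate. Jovanović et al. (2023) asked that this promise come with a *practical certificate*: a high-confidence, finite-sample bound covering all downstream classifiers. Their method, FARE, restricts the encoder to $k$ cells and estimates the composition of each cell.

**The need for an optimal method.** FARE trains its encoder heuristically and certifies it afterwards. Its authors leave open how far the accuracy and the certificate can be improved, and what the fundamental tradeoffs are. There are two obstacles. First, a representation that serves many tasks may need exponentially many cells. Second, optimal encoders that do not see the attribute $s$ depend on $P(s\mid x)$ (Divol and Gaucher, 2024), which few labels cannot determine.

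**This work.** We address both obstacles for a binary attribute and a known, finitely supported feature distribution, such as that of a database which the producer holds. We replace the number of cells by a convex quantity $\rho_n(K)$. It measures how much the encoder $K$ transmits of signals too diffuse to be learned from $n$ labels. Our benchmark is the loss of the best perfectly fair encoder with small $\rho_n$.

SPARE (*Summed Probes And REpair*) attains the worst case of this benchmark without estimating $P(s\mid x)$. It proposes a few encoders and probes each one for unfairness. The proposals are chosen so that the probes nearly cancel in size, while their correlations with $s$ add up. Their sum is then a strong enough proxy to repair the best proposal at little cost. Conversely, we show that any successful method, whatever its form, yields perfectly fair encoders with small $\rho_n$.

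**Main contributions.**

- A method whose certificate holds for every attribute. If the attribute lies in a given polytope, which may be the set of all attributes, its loss is within $\varepsilon$ of the worst benchmark value on that polytope (Sections 5 and 6).
- A lower bound for all methods using random labels, which holds in every sup-norm ball of attributes (Section 7). Together, the two results characterize the worst-case label complexity up to the slack in Theorem 4.2.
- Evaluations of the benchmark, including an example where the label complexity is polynomial and the number of cells is exponential (Section 8).
- A method for unknown feature distributions and any number of groups, with label cost linear in $k$ (Appendix A).

## 2 Related Work

**Certificates for FRL.** The closest works are FARE and Gitiaux and Rangwala (2021). The latter bound the error of estimating unfairness through the $\chi^2$ mutual information of the encoder. Our measure refines both this quantity and the cell count (Proposition 8.1). Luo et al. (2023) also give high-confidence guarantees for learned representations. These works do not determine the best accuracy attainable from a given number of labels.

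**Optimal fair transformations.** Calmon et al. (2017) optimize a randomized preprocessing by convex programming, given the joint distribution. Divol and Gaucher (2024) characterize optimal attribute-blind regression at the population level. A recent preprint (arXiv:2612.27328) studies the label cost of *linear* concept erasure. We allow arbitrary encoders and classifiers.

**Proxies and potentials.** Building a proxy from a sequence of distinguishers is the idea behind multicalibration (Hébert-Johnson et al., 2018) and multiaccurate proxies (Diana et al., 2022). Our hyperbolic cosine potential comes from vector balancing (Spencer, 1977). The usual analysis takes order $1/T^2$ rounds to reach error $T$. Our repair step reduces this to order $\log(1/T)/\varepsilon^2$. Appendix A uses approachability (Blackwell, 1956), which Chzhen et al. (2021) applied to fairness assuming that the law of $(x,s)$ can be estimated in total variation.

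**Estimation for a fixed encoder.** Pairing linear estimators with Gaussian priors follows Juditsky and Nemirovski (2018). Hu et al. (2022) characterize the distribution-specific cost of learning against a fixed class of distinguishers. In our problem the method chooses the encoder after seeing the labels, and the lower bound must cover that choice.

## 3 Background

**Population and attribute.** Let $P$ be a known distribution with finite support $\mathcal X$. Expectations, covariances and norms of functions on $\mathcal X$ are taken under $P$. We write $|\cdot|$ for the Euclidean norm.

An *attribute* is a function $r:\mathcal X\to[-1,1]$. It describes a label $s\in\{-1,1\}$ with $\mathbb E[s\mid x]=r(x)$. A method with $N$ labels receives $N$ independent pairs $(x_i,s_i)$ with $x_i\sim P$. An attribute is *balanced* if $\pi=\Pr(s=1)$ lies in $[1/4,3/4]$.

**Encoders and loss.** Let $\mathcal Z$ be a finite set and $\ell:\mathcal X\times\mathcal Z\to[0,1]$ a known loss. For example, $z$ may list predictions for many tasks, with $\ell$ their average error. An encoder $K$ maps $x$ to $z$ with probability $K_z(x)$. Its loss is
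$$L(K)=\mathbb E\sum_z K_z(X)\,\ell(X,z).$$
Other representation spaces give nothing more. Composing a representation with its best decoder produces an encoder into $\mathcal Z$ that is at least as fair.

**Fairness metric.** The *bias* of $K$ for a function $f$ is the vector
$$b(K,f)=\big(\mathrm{Cov}(f,K_z)\big)_{z\in\mathcal Z}.$$
Its entries sum to zero, and
$$\|b(K,f)\|_1\le \mathbb E|f-\mathbb Ef|\le\min\{2\|f\|_1,\|f\|_2\}.\tag{1}$$
The largest demographic parity distance $\Delta(K)$ of a downstream classifier is the total variation distance between the groups' representation laws. Therefore
$$\Delta(K)=\frac{\|b(K,r)\|_1}{4\pi(1-\pi)}.\tag{2}$$
For balanced attributes, $\|b(K,r)\|_1\le\Delta(K)\le\frac43\|b(K,r)\|_1$.

Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences. We use Sion's (1958) minimax theorem for continuous convex-concave functions on convex sets, one of which is compact.

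## 4 FRL with Few Sensitive Labels

Let $N^\star(T,L)$ be the least number of labels with which some method, for every balanced attribute, outputs $K$ with $\Delta(K)\le T$ and $L(K)\le L$ with probability at least $0.9$. The method may be tailored to $P$ and $\ell$, and may use unlimited computation.

**Definition 4.1 (Complexity of an encoder).** A map $u$ from $\mathcal X$ to a Euclidean space is *$n$-diffuse* if $|u(x)|\le1$ for all $x$ and $\mathbb E[uu^\top]\preceq I/n$. Set
$$\rho_n(K)=\max_{u\ n\text{-diffuse}}\ \sum_z\big|\mathbb E[uK_z]\big|=\max_{u\ n\text{-diffuse}}\ \mathbb E\,\big|\mathbb E[u(X)\mid Z]\big|.$$

We record three properties.

1. The objective depends on $u$ only through its Gram matrix $\Sigma$. It is concave in $\Sigma$ and convex in $K$. The admissible $\Sigma$ form the compact convex set
$$\Sigma\succeq0,\qquad \Sigma_{xx}\le1,\qquad \big(\sqrt{P(x)P(x')}\,\Sigma_{xx'}\big)_{x,x'}\preceq I/n.$$
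Thus $\rho_n$ is convex and is the value of a semidefinite program.
2. If $u$ is $n$-diffuse and $a:\mathcal X\to[-1,1]$, then $au$ is $n$-diffuse and $|\mathbb E[au]|\le n^{-1/2}$.
3. Post-processing $Z$ does not increase $\rho_n$, by Jensen's inequality.

**The benchmark.** For $\tau\ge n^{-1/2}$ and $f:\mathcal X\to\mathbb R$, define the convex program
$$\mathrm{OPT}_{n,\tau}(f)=\min\{L(K):\ b(K,f)=0,\ \rho_n(K)\le\tau\}.\tag{3}$$
Constant encoders are feasible by property 2. The value is unchanged if $f$ is shifted or multiplied by a nonzero constant.

Let $n^\star(\tau,L)$ be the least integer $n\ge\tau^{-2}$ such that $\mathrm{OPT}_{n,\tau}(f)\le L$ for all $f$. This definition involves no samples and no learning method. Both $N^\star$ and $n^\star$ may be infinite.

**Theorem 4.2 (Label complexity of FRL).** For every $P$, $\ell$, $L$ and $\varepsilon\in(0,1]$, the following hold.

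(a) If $0<T\le1/e$ and $J=\lceil256\,\varepsilon^{-2}\ln(1/T)\rceil$, then
$$N^\star(12T,\ L+\varepsilon)\le CJ\ln J\cdot n^\star(T,L),$$
and SPARE attains this bound.

(b) If $0<T\le c\varepsilon^2$, then
$$n^\star\big(CT\ln(1/T),\ L+\varepsilon\big)\le C\big(\varepsilon^{-4}N^\star(T,L)+T^{-2}\big).$$

Applying (b) and then (a), each with $\varepsilon/2$, gives the comparison stated in the abstract. We prove (a) in Section 6 and (b) in Section 7.

## 5 Deriving Certificates Without Counting Cells

We first show that the bias of an encoder with small $\rho_n$ can be estimated. We then show how to cancel an estimated bias.

**Lemma 5.1 (Estimating the bias).** Let $K$ be fixed with $\rho_n(K)\le\tau$. From $Cn\ln(2/\delta)$ labels one can compute a vector $\hat b$ with zero sum such that, for every attribute $r$, we have $\|\hat b-b(K,r)\|_1\le3\tau$ with probability at least $1-\delta$.

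*Proof.* For functions $A_z:\mathcal X\to\mathbb R$ and a vector field $v$ with $|v(x)|\le1$, put
$$F(A,v)=\sum_z\Big(\big|\mathbb E[v(K_z-A_z)]\big|+n^{-1/2}\|A_z\|_2\Big).$$
Let $S=\mathbb E[vv^\top]$. The ridge regression identity gives
$$\min_{A_z}\Big(\big|\mathbb E[v(K_z-A_z)]\big|^2+\tfrac1n\|A_z\|_2^2\Big)=\big|\mathbb E[uK_z]\big|^2,\qquad u=(I+nS)^{-1/2}v.$$
The field $u$ is $n$-diffuse, so $\min_AF(A,v)\le\sqrt2\,\tau$.

The function $F$ is convex and coercive in $A$, and concave in the Gram matrix of $v$. By the minimax theorem, a single $A$ satisfies $F(A,v)\le\sqrt2\,\tau$ for all $v$. Take $v=r$ and write $m_z=\mathbb E[rK_z]$. Then
$$\|m-\mathbb E[rA]\|_1\le\sqrt2\,\tau,\qquad \sum_z\|A_z\|_2\le\sqrt{2n}\,\tau.$$

The average of $s_iA(x_i)$ over $Cn$ labels is at expected $\ell_1$ distance at most $\sqrt{2/C}\,\tau$ from $\mathbb E[rA]$. For large $C$, it is within $\tau/50$ with probability at least $0.9$. Form $O(\ln(2/\delta))$ independent averages, and let $\hat m$ be the one with the smallest ball containing a majority of them. With probability at least $1-\delta$, a majority lie within $\tau/50$ of $\mathbb E[rA]$, and then $\hat m$ lies within $3\tau/50$. Hence $\|\hat m-m\|_1\le1.5\tau$.

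Finally, $b(K,r)=m-(\sum_zm_z)\,\mathbb EK$. Applying the same linear map to $\hat m$ gives $\hat b$ and at most doubles the error. ∎

**Lemma 5.2 (Repairing an encoder).** Let $h:\mathcal X\to[-1,1]$ and $\hat\gamma\ge0$. Let $\hat b\ne0$ have zero sum, and set $\beta=\|\hat b\|_1$ and $\alpha=\beta/(\beta+\hat\gamma)$. From $K,h,\hat b,\hat\gamma$ one can build an encoder $K'$ with
$$L(K')\le L(K)+\alpha,\qquad \rho_n(K')\le\max\{\rho_n(K),2n^{-1/2}\},$$
such that for every $f$,
$$\|b(K',f)\|_1\le\max\big\{\|b(K,f)-\hat b\|_1,\ |\mathrm{Cov}(f,h)-\hat\gamma|\big\}.$$

*Proof.* Write $\hat b=\frac\beta2(\nu_+-\nu_-)$ with probability vectors $\nu_\pm$. Define
$$R(x)=\frac{1+h(x)}2\,\nu_-+\frac{1-h(x)}2\,\nu_+,\qquad K'=(1-\alpha)K+\alpha R.$$
The loss bound follows from $\ell\in[0,1]$. The complexity bound follows from properties 1 and 2.

With $\gamma=\mathrm{Cov}(f,h)$ we have $b(R,f)=-\gamma\hat b/\beta$. Since $1-\alpha=\alpha\hat\gamma/\beta$,
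$$b(K',f)=(1-\alpha)\big(b(K,f)-\hat b\big)+\alpha(\hat\gamma-\gamma)\,\hat b/\beta.$$
Taking norms proves the last claim. ∎

## 6 Learning the Encoder

Lemma 5.2 is cheap only if the correlation of $h$ with the attribute is much larger than the bias of $K$. SPARE constructs such a pair.

**Prior knowledge.** The producer may supply a nonempty polytope $\mathcal R$ of plausible attributes. It can encode census totals or error bars around a proxy, or it can be all of $[-1,1]^{\mathcal X}$. Let $\mathcal C$ be the cone generated by $\mathcal R$ and all constant functions. It is polyhedral, with dual cone
$$\mathcal C^*=\{\zeta:\ \mathbb E\zeta=0,\ \mathbb E[\zeta f]\ge0\text{ for all }f\in\mathcal R\}.$$
Without prior knowledge, $\mathcal C^*=\{0\}$.

**The method.** Given $n,\tau,\varepsilon,\delta$, set
$$\lambda=\ln(1/\tau),\quad J=\lceil256\lambda/\varepsilon^2\rceil,\quad \eta=\sqrt{\lambda/J},\quad B=2\sqrt{\lambda J},\quad H_0=0.$$
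Each estimate below uses fresh labels and has failure probability at most $\delta/(J+1)$. For $t=1,\dots,J$:

1. *Propose.* Let $K^t$ solve (3) for $f_t=\sinh(\eta H_{t-1})$.
2. *Probe.* Estimate the bias of $K^t$ by $\hat b^t$ using Lemma 5.1. If $\|\hat b^t\|_1\le6\tau$, output $K^t$ and stop. Otherwise set
$$h_t=\tfrac12\sum_z\mathrm{sign}(\hat b^t_z)\,\big(K^t_z-\mathbb EK^t_z\big).$$
3. *Sum.* Let $H_t$ minimize $\mathbb E\cosh(\eta H)$ over $H\in H_{t-1}+h_t+\mathcal C^*$.

If no round stops, let $h$ be $H_J/B$ clipped to $[-1,1]$. Estimate $\gamma=\mathrm{Cov}(r,h)$ within $\tau$ by an average $\hat\gamma$ of the values $s_i(h(x_i)-\mathbb Eh)$. If $\hat\gamma<0$, negate both $h$ and $\hat\gamma$. Apply Lemma 5.2 to the round with the smallest $\|\hat b^t\|_1$, and output the result.

The computation consists of $O(J)$ convex programs. Their size is polynomial in $|\mathcal X|$, $|\mathcal Z|$ and the description of $\mathcal R$, and we treat them as solved exactly.

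**Theorem 6.1.** Let $n^{-1/2}\le\tau\le1/e$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. SPARE uses at most $CnJ\ln(J/\delta)$ labels. For every attribute $r$, with probability at least $1-\delta$, its output $K$ satisfies both of the following:

- $\|b(K,r)\|_1\le9\tau$;
- if $r\in\mathcal R$, then $L(K)\le\sup_{f\in\mathcal R}\mathrm{OPT}_{n,\tau}(f)+\varepsilon$.

In particular, wrong prior knowledge cannot invalidate the certificate.

*Proof.* By Hoeffding's inequality, estimating $\gamma$ takes $C\tau^{-2}\ln(J/\delta)\le Cn\ln(J/\delta)$ labels. Together with Lemma 5.1, this gives the label count. Assume from now on that all estimates succeed.

*The certificate.* An encoder output in step 2 has bias at most $6\tau+3\tau$. A repaired encoder has bias at most $3\tau$ by Lemma 5.2.

*Every proposal is accurate.* We have $f_1=0\in\mathcal C$. Optimality in step 3 gives $\mathbb E[f_{t+1}\zeta]\ge0$ for all $\zeta\in\mathcal C^*$, so $f_{t+1}\in\mathcal C^{**}=\mathcal C$. Each $f_t$ is therefore a nonnegative multiple of an element of $\mathcal R$ plus a constant. Hence
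$$L(K^t)\le\sup_{f\in\mathcal R}\mathrm{OPT}_{n,\tau}(f).$$
It remains to show that $\alpha\le\varepsilon$ when $r\in\mathcal R$ and no round stops.

*The sum stays small.* We have $|h_t|\le1$ and $\mathbb Eh_t=0$. Also $\mathbb E[f_th_t]=0$, because $b(K^t,f_t)=0$. For $|y|\le1$,
$$\cosh(a+y)\le(1+y^2)\cosh a+y\sinh a.$$
Thus each round multiplies $\mathbb E\cosh(\eta H)$ by at most $1+\eta^2$, and $\mathbb E\cosh(\eta H_J)\le e^\lambda=1/\tau$. Using $y_+\le e^{\eta y}/(e\eta)$ and $\eta B=2\lambda$, we get
$$\mathbb E|H_J-Bh|=\mathbb E(|H_J|-B)_+\le\tau/\eta\le\tau\sqrt J.$$

*The correlations add.* Let $\beta=\min_t\|\hat b^t\|_1>6\tau$. In each round,
$$\mathbb E[rh_t]\ge\tfrac12\big(\|\hat b^t\|_1-3\tau\big)\ge\beta/4.$$
Adding an element of $\mathcal C^*$ preserves the mean and cannot decrease the correlation with $r$. Hence $\mathrm{Cov}(r,H_J)\ge J\beta/4$. Since $|r-\mathbb Er|\le2$ and $J\ge256$,
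$$B\gamma\ge J\beta/4-2\tau\sqrt J\ge J\beta/8.$$
It follows that $\gamma\ge\frac\beta{16}\sqrt{J/\lambda}\ge\beta/\varepsilon$. Therefore $\hat\gamma\ge\gamma-\tau>0$, and
$$\alpha\le\frac{\beta}{\beta+\gamma-\tau}\le\frac\beta\gamma\le\varepsilon.\qquad∎$$

**Proof of Theorem 4.2(a).** Take $\mathcal R=[-1,1]^{\mathcal X}$, $\tau=T$, $n=n^\star(T,L)$ and $\delta=0.1$, and apply (2). ∎

## 7 The Lower Bound

We introduce two lemmas. The first extracts a low-complexity, approximately fair encoder from any successful method. The second makes that encoder perfectly fair.

Say that a method *achieves $(T,L)$ at $r$* if, with probability at least $0.9$, its output satisfies $\|b(K,r)\|_1\le T$ and $L(K)\le L$.

**Lemma 7.1 (Extracting an encoder).** Let $\theta\in(0,1]$, $\|r_0\|_\infty\le1-\theta/2$ and $0<t=T/\theta\le1/e$. Suppose a method with $N$ labels achieves $(T,L)$ at every $r$ with $\|r-r_0\|_\infty\le\theta/2$. Then for every positive integer $n\ge N$ there is an encoder $K$ with
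$$L(K)\le L,\qquad \|b(K,r_0)\|_1\le\theta\big(21t+\sqrt{N/n}\big),\qquad \rho_n(K)\le Ct\ln(1/t)+n^{-1/2}.$$

*Proof.* The first two conditions define a compact convex set of encoders. By property 1 and the minimax theorem, it suffices to fix one $n$-diffuse $u$ and find $K$ in this set with
$$\sum_z|\mathbb E[uK_z]|\le Ct\ln(1/t)+n^{-1/2}.$$

*A random attribute.* Put $\lambda=\ln(1/t)$ and $\sigma^2=1/(16\lambda)$. Let $\psi$ denote clipping to $[-\frac12,\frac12]$. For a standard Gaussian vector $G$ and a standard Gaussian scalar $\xi$, define
$$r_G(x)=r_0(x)+\theta\,\mathbb E_\xi\,\psi\big(\sigma(\langle u(x),G\rangle+\xi)\big).$$
The method achieves $(T,L)$ at every $r_G$.

Let $e_G=r_G-r_0-\theta\sigma\langle u,G\rangle$. For $W\sim\mathcal N(0,2\sigma^2)$, the Gaussian tail bound gives
$$\mathbb E_G\|e_G\|_1\le\theta\,\mathbb E\big(|W|-\tfrac12\big)_+\le4\theta\sigma^2e^{-1/(16\sigma^2)}\le T/4.$$
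Run the method on $r_G$, call its output $K$, and set $w_z=\mathrm{Cov}(u,K_z)$. By (1) and Markov's inequality, $\|b(K,e_G)\|_1\le20T$ except with probability $1/40$. So the event
$$\mathcal E=\Big\{L(K)\le L,\ \ \big\|b(K,r_0)+\theta\sigma(\langle w_z,G\rangle)_z\big\|_1\le21T\Big\}$$
has probability at least $7/8$.

*A Gaussian posterior.* We generate the labels through latent Gaussians, as in probit regression (Albert and Chib, 1993). Draw $x_i\sim P$, set $Y_i=\langle u(x_i),G\rangle+\xi_i$ with independent standard Gaussians $\xi_i$, and draw $s_i$ with mean $r_0(x_i)+\theta\psi(\sigma Y_i)$. Given $G$, these are independent labels from $r_G$.

Let $\mathcal F$ consist of all $(x_i,Y_i,s_i)$ and the method's randomness. Then $\mathcal F$ determines $K$, and
$$G\mid\mathcal F\sim\mathcal N\big(\mu,(I+M)^{-1}\big),\qquad M=\sum_{i\le N}u(x_i)u(x_i)^\top,$$
where $\mu=\mathbb E[G\mid\mathcal F]$.

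*The labels reveal little.* We have $\mathbb E[\mu\mu^\top]=\mathbb E[I-(I+M)^{-1}]\preceq\mathbb EM\preceq(N/n)I$. Therefore
$$\mathbb E\,\|\langle u,\mu\rangle\|_2^2\le N/n.\tag{4}$$

Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalues above $2\lambda$. A sum $M$ of independent matrices between $0$ and $I$ satisfies $\mathbb E\,\mathrm{tr}\,e^M\le\mathrm{tr}\,e^{(e-1)\mathbb EM}$ (Tropp, 2012, Lemmas 3.4 and 5.8). Since $e^{(e-1)y}-1\le5y$ on $[0,1]$, we get $\mathbb E\,\mathrm{tr}(e^M-I)\le5N$. Hence
$$\mathbb E\,\mathbb E_X|\Pi u(X)|^2\le\frac{\mathbb E\,\mathrm{rank}\,\Pi}{n}\le\frac5{e^{2\lambda}-1}\le6t^2.\tag{5}$$

By Markov's inequality, $\Pr(\mathcal E\mid\mathcal F)<3/4$ has probability at most $1/2$. Each random quantity in (4) and (5) exceeds five times its bound with probability at most $1/5$. We may therefore fix a value of $\mathcal F$ at which none of these three events occurs. Its encoder $K$ satisfies $L(K)\le L$.

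*Bounding the bias.* Write the vector in $\mathcal E$ as $v+\theta\sigma V$, where
$$v=b(K,r_0)+\theta\sigma\,b(K,\langle u,\mu\rangle),\qquad V_z=\langle w_z,G-\mu\rangle.$$
The vector $V$ is centered Gaussian. By symmetry, with probability at least $1/2$ both $\|v+\theta\sigma V\|_1$ and $\|v-\theta\sigma V\|_1$ are at most $21T$. Thus
$$\|v\|_1\le21T,\qquad \Pr\big(\|V\|_1\le21t/\sigma\big)\ge1/2.$$
By (1) and $\sigma\le1/4$, we have $\|b(K,r_0)\|_1\le21T+\theta\sigma\sqrt{5N/n}\le\theta(21t+\sqrt{N/n})$.

*Bounding the complexity.* Let $S=\sum_z|(I+M)^{-1/2}w_z|$. Then $\mathbb E\|V\|_1=\sqrt{2/\pi}\,S$ and $\mathbb E\|V\|_1^2\le S^2$. If $S>0$, the Paley–Zygmund inequality gives
$$\Pr\big(\|V\|_1>0.1\sqrt{2/\pi}\,S\big)\ge0.81\cdot2/\pi>1/2.$$
Hence $S\le264\,t/\sigma$.

Finally, $\mathbb E[uK_z]=(I-\Pi)w_z+\Pi w_z+\mathbb Eu\,\mathbb EK_z$. Also $\sum_z|\Pi w_z|\le\mathbb E_X|\Pi(u-\mathbb Eu)|\le\sqrt{30}\,t$. So
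$$\sum_z|\mathbb E[uK_z]|\le\sqrt{1+2\lambda}\,S+\sqrt{30}\,t+n^{-1/2}\le Ct\lambda+n^{-1/2}.\qquad∎$$

**Lemma 7.2 (From approximate to exact parity).** For every function $f$ and all $\theta,\omega>0$, there is $r_0$ with $\|r_0-f\|_\infty\le\theta/2$ and the following property. For every $K$ with $\|b(K,r_0)\|_1\le\theta\omega^2$, there is $K'$ with
$$b(K',f)=0,\qquad L(K')\le L(K)+3\omega,\qquad \rho_n(K')\le\rho_n(K)+n^{-1/2}.$$

*Proof.* Put $\bar f=f-\mathbb Ef$ and $\gamma=\mathbb E|\bar f|$. If $\gamma=0$, take $r_0=f$ and $K'=K$. Otherwise define
$$r_0=f+\tfrac\theta2\,\mathrm{clip}_{[-1,1]}(\omega\bar f/\gamma).$$
Then $r_0-\mathbb Ef=\kappa a\bar f$, where $\kappa=1+\theta\omega/(2\gamma)$ and $a:\mathcal X\to(0,1]$ equals $1$ on $\{|\bar f|\le\gamma/\omega\}$. Markov's inequality gives $\mathbb E(1-a)\le\omega$.

Let $\tilde K=aK+(1-a)\,\mathbb EK$. This adds at most $\omega$ to the loss and, by property 2, at most $n^{-1/2}$ to $\rho_n$. Moreover,
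$$b(\tilde K,f)=\mathbb E\big[a\bar f\,(K-\mathbb EK)\big]=b(K,r_0)/\kappa,$$
which has norm at most $2\gamma\omega$.

If this bias is nonzero, apply Lemma 5.2 with $h=\mathrm{sign}\,\bar f$, $\hat\gamma=\gamma$ and $\hat b=b(\tilde K,f)$. The bias becomes zero, and $\alpha\le2\omega$. The complexity bound is preserved because $\rho_n(K)\ge n^{-1/2}$, as a constant $u$ shows. ∎

**Applying the lemmas.** Choose $r_0$ by Lemma 7.2 with $\omega^2=21t+\sqrt{N/n}$. Apply Lemma 7.1 at $r_0$, and pass the resulting encoder to Lemma 7.2. This proves the following.

**Theorem 7.3.** Let $\theta\in(0,1]$, $\|f\|_\infty\le1-\theta$ and $0<t=T/\theta\le1/e$. Suppose a method with $N$ labels achieves $(T,L)$ at every $r$ with $\|r-f\|_\infty\le\theta$. Then for every positive integer $n\ge N$,
$$\mathrm{OPT}_{n,\tau}(f)\le L+3\big(21t+\sqrt{N/n}\big)^{1/2},\qquad \tau=Ct\ln(1/t)+2n^{-1/2}.$$

**Proof of Theorem 4.2(b).** Scale any $f$ so that $\|f\|_\infty\le1/4$, and take $\theta=1/4$. Every attribute in the resulting ball is balanced. By (2), Theorem 7.3 applies with $N=N^\star(T,L)$. Take $n=\lceil324\,\varepsilon^{-4}N+T^{-2}\rceil$. For $T\le\varepsilon^2/1512$, the additive term is at most $\varepsilon$ and $\tau\le CT\ln(1/T)$. ∎

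**Optimality near a given attribute.** The two bounds also meet locally. Let $\mathcal R$ be the ball in Theorem 7.3, and suppose $\gamma=\mathbb E|f-\mathbb Ef|>\theta$. For $f'\in\mathcal R$, the optimal encoder for $f$ has bias at most $\theta$, and $\mathrm{Cov}(f',\mathrm{sign}(f-\mathbb Ef))\ge\gamma-\theta$. For $\tau\ge2n^{-1/2}$, Lemma 5.2 then gives
$$\sup_{f'\in\mathcal R}\mathrm{OPT}_{n,\tau}(f')\le\mathrm{OPT}_{n,\tau}(f)+\theta/\gamma.$$
So program (3) at the single attribute $f$ controls both Theorem 6.1 and Theorem 7.3 on this ball.

## 8 Evaluating the Benchmark

Let $\mathrm{OPT}(f)$ be the value of (3) without the complexity constraint, and put $\Lambda=\sup_f\mathrm{OPT}(f)$. This is the worst-case loss of perfect fairness for a producer who knows $P(s\mid x)$ exactly.

**Proposition 8.1 (Effective rank).** Let $1=\kappa_1\ge\kappa_2\ge\cdots$ be the singular values of the operator $W:g\mapsto\mathbb E[g(X)\mid Z]$, padded with zeros. Then
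$$\rho_n(K)^2\le\frac1n\sum_{j\le n}\kappa_j^2.$$

*Proof.* Let $u$ be $n$-diffuse with coordinates $u_i$. The operator $U=\sum_iu_i\otimes u_i$ on $L_2(P)$ has trace at most $1$ and norm at most $1/n$. Hence
$$\big(\mathbb E|\mathbb E[u\mid Z]|\big)^2\le\mathbb E|\mathbb E[u\mid Z]|^2=\mathrm{tr}(W^*WU)\le\frac1n\sum_{j\le n}\kappa_j^2.\qquad∎$$

**Restricted encoders.** The full sum $\sum_j\kappa_j^2$ equals one plus the $\chi^2$ mutual information, and is at most $k=|\mathcal Z|$. For $n\ge k/\tau^2$, the complexity constraint is therefore void. SPARE then has loss at most $\Lambda+\varepsilon$, however complicated the attribute is. In high dimension, far fewer labels can suffice.

**Proposition 8.2 (Latent class populations).** Let $P$ be a mixture of $Q$ product distributions on $\{1,\dots,A\}^d$. Let $\ell$ be 1-Lipschitz in $x$ for the normalized Hamming distance. For $\tau,\varepsilon\in(0,1)$ and $j=\lceil\ln(2/\tau)/\varepsilon\rceil$,
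$$n^\star(\tau,\Lambda+\varepsilon)\le\big\lceil2Q(dA)^j/\tau^2\big\rceil.$$

*Proof.* Given $X$, draw its latent class from the posterior. Resample each coordinate from that class independently with probability $\varepsilon$, obtaining $X'\sim P$.

The conditional expectation operator of $X\mapsto X'$ is a compression of the direct sum of $Q$ noise operators. Each of these acts by $(1-\varepsilon)^i$ on the degree-$i$ part of the orthogonal product decomposition. So at most $Q(dA)^j$ singular values exceed $\tau/2$. By Proposition 8.1, this map has $\rho_n\le\tau$ for the stated $n$.

Given $f$, apply to $X'$ an encoder with loss at most $\Lambda$ and zero bias for $\mathbb E[f(X)\mid X']$. The composition has zero bias for $f$ and loss at most $\Lambda+\varepsilon$. By property 3, its complexity is at most $\tau$. ∎

**Proposition 8.3 (Many independent tasks).** Let $P$ be uniform on $\mathcal X=\mathcal Z=\{-1,1\}^d$, and let $\ell$ be the normalized Hamming distance. Fix $0<L\le1/8$ and $0<T\le cL^2$. For all sufficiently large $d$,
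$$N^\star(T,L)=d^{\,\Theta(\ln(1/T)/L)}.$$

*Proof.* We first show that $\Lambda\to0$ as $d\to\infty$. Scale $f$ so that $\|f\|_\infty\le1/2$, and take $r_0$ from Lemma 7.2 with $\theta=1$ and $\omega^2=1/d$. Round $r_0$ to $d$ levels, with error at most $1/d$.

Marton's (1986) inequality couples $P(\cdot\mid E)$ with $P$ at expected normalized Hamming distance at most $\sqrt{\ln(1/P(E))/(2d)}$. Using this coupling on each level set gives an encoder with loss at most $\sqrt{\ln d/(2d)}$. Its output is independent of the level, so by (1) its bias for $r_0$ is at most $1/d$. Hence $\Lambda\le\sqrt{\ln d/(2d)}+3/\sqrt d$. The upper bound now follows from Proposition 8.2 and Theorem 4.2(a), with $\tau=T/12$ and $\varepsilon=L/3$.

For the lower bound, let $j$ be even and $u(x)=(x/\sqrt d)^{\otimes j}$. With $X'$ an independent copy of $X$,
$$\|\mathbb E[uu^\top]\|_F^2=\mathbb E\big(\langle X,X'\rangle/d\big)^{2j}\le(j/d)^j.$$
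So $u$ is $n$-diffuse for $n\le(d/j)^{j/2}$. For such $n$, every encoder with loss at most $2L$ satisfies
$$\rho_n(K)\ge\mathbb E\langle u(X),u(Z)\rangle\ge(1-4L)^j\ge e^{-6Lj}.$$
Take the largest even $j<\ln(1/T)/(12L)$. For small $c$, this gives $\rho_n(K)>\sqrt T\ge CT\ln(1/T)$. Thus $n^\star(CT\ln(1/T),2L)>(d/j)^{j/2}$, and Theorem 4.2(b) with $\varepsilon=L$ completes the proof. ∎

In this example, loss at most $1/8$ requires mutual information $\Omega(d)$, by the rate-distortion bound. The number of cells and the $\chi^2$ information are therefore both exponential in $d$, while the label complexity is polynomial.

## 9 Limitations and Future Work

Our characterization assumes a binary attribute, a known loss, and a known finite feature distribution. Optimality is in the worst case over all balanced attributes, or over a ball of attributes. The lower bound uses attributes that are random given the features, and it does not cover surveys that choose their respondents adaptively.

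We do not know whether the factor $\log(1/T)$ in the certificate is necessary. We have not optimized the constants or run experiments, and the convex programs grow with $|\mathcal X|$ and $|\mathcal Z|$.

Unlike FARE's trees, our encoders are randomized. The certificate concerns the law of one encoding, so the encoder's random choices must stay private and a person should not be encoded repeatedly.

## 10 Conclusion

For a known finite feature distribution, we characterized the worst-case number of labels needed for certified FRL with a balanced binary attribute, up to the slack in Theorem 4.2. The relevant restriction on an encoder is a bound on $\rho_n$, and limiting the number of cells is one way to obtain it. SPARE nearly attains the resulting tradeoff without estimating how the attribute depends on the features.

## A Unknown Feature Distributions and Multivalued Attributes

Let $P$ be an unknown distribution on an arbitrary feature space. Let $|\mathcal Z|=k$, and let $s$ take $m\ge2$ values. Now $\Delta(K)$ is the largest total variation distance between the representation laws of two groups. Let $\Lambda_m$ be the supremum, over all $m$-valued attributes with feature marginal $P$, of the least loss of a perfectly fair encoder. No method can guarantee perfect fairness with smaller loss for all attributes, even if it is told the joint distribution.

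**Theorem A.1.** There is a method that uses $N_u$ unlabeled samples and $n$ further independent samples from each group, and outputs an encoder $K$ such that each of the following holds with probability at least $1-\delta$:
$$\Delta(K)\le(1+\sqrt2)\sqrt{\frac{\ln(m^22^k/\delta)}n},\qquad L(K)\le\Lambda_m+C\sqrt{\frac{km^2\ln(2k)+\ln(1/\delta)}{N_u}}.$$
Training solves $n$ linear programs of polynomial size, and encoding a point solves one.

For example, $m=2$, $k=200$, $n=500{,}000$ and $\delta=0.05$ give a certificate below $0.041$. The ACSIncome-US data used by Jovanović et al. (2023) has this many records in each group.

*Proof.* Let $v:\mathcal Z\to\mathbb R^m$ have coordinates summing to zero, and let $y$ lie in the convex hull of its values. Define the encoder $K^{v,y}$ at $x$ as a probability vector $q$ that minimizes $\sum_zq_z\ell(x,z)$ subject to $\sum_zq_zv(z)=y$. Break ties lexicographically.

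*For every $v$, some $y$ gives loss at most $\Lambda_m$.* Let $f:\mathcal X\to\mathbb R^m$ be bounded, with mean zero and coordinates summing to zero. Put
$$F(K,f)=L(K)+\mathbb E\Big\langle f(X),\sum_zK_z(X)v(z)\Big\rangle.$$
For small $a>0$, the formula $\Pr(s\mid x)=1/m+af_s(x)$ defines an attribute. Every encoder that is perfectly fair for it makes the second term vanish. So $\min_KF(K,f)\le\Lambda_m$.

Encoders form a weakly compact convex subset of $L_2(P)^k$. By the minimax theorem, one $K$ has $F(K,f)\le\Lambda_m$ for all $f$. Since $f$ ranges over a vector space, $\sum_zK_z(X)v(z)$ is almost surely a constant $y$. Hence $L(K^{v,y})\le L(K)\le\Lambda_m$.

*Such a $y$ can be learned.* The optimal value at $x$ is at most a given threshold exactly when some basic feasible solution meets that threshold. There are at most $k^m$ possible supports. By Cramer's rule, each is tested by $O(m)$ polynomial conditions of degree $O(m)$.

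A class defined by $S$ polynomial conditions of degree $D$ in $p$ parameters has VC dimension at most $2p\log_2(8eDS)$ (Goldberg and Jerrum, 1995). The pointwise losses of the encoders $K^{v,y}$ therefore have pseudo-dimension $O(km^2\ln(2k))$.

For a $[0,1]$-valued class of pseudo-dimension $V$, empirical means are uniformly accurate to $C\sqrt{(V+\ln(1/\delta))/N_u}$ with probability $1-\delta$ (Li et al., 2001). So choosing $y$ to minimize the empirical loss, which is a linear program, gives the claimed loss bound simultaneously for all $v$.

*The method.* Run exponential weights on triples $(s,s',g)$, where $g:\mathcal Z\to\{0,1\}$. In round $t$, with normalized weights $w_t$, set
$$v_t(z)=\sum_{s,s',g}w_t(s,s',g)\,g(z)\,(e_s-e_{s'}),$$
where $e_s$ is a standard basis vector. Choose $y_t$ as above, and let $K^t=K^{v_t,y_t}$. Draw one new point $x_{t,s}$ from each group, and give $(s,s',g)$ the gain
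$$\sum_zg(z)\big(K^t_z(x_{t,s})-K^t_z(x_{t,s'})\big).$$
For each pair $(s,s')$ the weights factor over $z$, so computing $v_t$ takes $O(km^2)$ operations. Output $K=\frac1n\sum_tK^t$, which inherits the loss bound.

*The certificate.* By the constraint defining $K^t$, the weighted gain in each round equals $\sum_s(y_t)_s=0$. For gains in $[-1,1]$ and $E$ experts, exponential weights has regret at most $\sqrt{2n\ln E}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). So every triple has total gain at most $\sqrt{2n\ln(m^22^k)}$.

Each $K^t$ is determined before the points of round $t$ are drawn. By the Azuma–Hoeffding inequality and a union bound, with probability $1-\delta$ the summed conditional expected gains of every triple exceed its total gain by at most $\sqrt{n\ln(m^22^k/\delta)}$. That sum is $n$ times the parity gap of $g$ between groups $s$ and $s'$ under $K$. Maximizing over triples gives the bound on $\Delta(K)$. ∎
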